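# Where the Simulations Go: Pari-Mutuel Allocation and Slow Convergence of Regime-Aware Expected Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online simulation optimization under regime switching spends a small budget at each stage and accumulates the results over many stages. We ask how the regime-aware expected improvement rule of Xia et al. (2025) divides this budget among decisions and regimes. For finitely many decisions, with input parameters chosen among the posterior draws, we give an exact answer. The effort spent on a decision that is sometimes optimal is split among the regimes as in a pari-mutuel betting market whose bettors are the regime forecasts. A decision that is never optimal receives an explicit multiple of $\sqrt{\log T}$ evaluations in $T$ stages. For the unmodified algorithm on a continuous decision space, we prove almost sure convergence with a fixed budget per stage, and we show that it is slow. On a box, the expected number of stages with optimality gap above $\varepsilon$ is $T\exp\{-(\log T)^{1/2+o(1)}\}$. Changing one evaluation per stage makes this number bounded.

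## 1 Introduction

Demand and asset returns often move between persistent regimes, such as expansion and recession. A manager who relies on simulation must then solve a new problem at every stage, because the forecast of the next regime keeps changing. Only a few simulations can be run before each decision is due. Most of what the manager knows therefore comes from simulations chosen earlier, under other forecasts.

Let $z(x,\lambda)$ be the expected cost of decision $x$ under input parameter $\lambda$. If regime $l$ has parameter $\lambda_l^c$ and forecast probability $w_{t,l}$, the problem at stage $t$ is

$$\min_{x\in\mathcal X}\ g_t(x),\qquad g_t(x)=\sum_{l=1}^R w_{t,l}\,z(x,\lambda_l^c).\tag{1}$$

Xia et al. (2025) address (1) with the Regime-Switching Online Bayesian Simulation Optimization (RSOBSO) algorithm. It keeps one Gaussian process (GP) model of $z$ across all stages, and it chooses both $x$ and $\lambda$ by a regime-aware expected improvement (EI) function. Each choice serves the current forecast only. What experimental design do these choices add up to?

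One might expect each regime to be simulated in proportion to how often it occurs. The algorithm behaves differently. After $N_l$ evaluations of a decision in regime $l$, one more evaluation there moves the estimate of (1) by an amount proportional to $w_{t,l}/N_l$. The algorithm picks the regime with the largest such ratio. This is how a bettor acts at a racetrack, backing the horse with the best ratio of winning probability to money already staked. The same expression decays like $1/N_l$, while the remaining uncertainty decays like $1/\sqrt{N_l}$. Decisions that look inferior are therefore set aside too early.

Our first contribution concerns the algorithm as published. We prove almost sure convergence when the numbers of evaluations, replications and posterior draws per stage are all fixed (Theorem 4.2). The existing guarantee sends all three to infinity. We then show that the frequency of wrong decisions over $T$ stages is $\exp\{-(\log T)^{1/2+o(1)}\}$, which decays more slowly than every power of $T$ (Theorem 4.3).

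Our second contribution is the limiting design for a finite decision set, with the search over $\lambda$ confined to the posterior draws. Decisions that are optimal for some forecasts obey a pari-mutuel law (Theorem 5.4). The others obey a $\sqrt{\log T}$ law with explicit constants (Theorem 5.6).

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 treats convergence, Section 5 treats the allocation, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Works

Three lines of research bear on our question.

### 2.1 Expected Improvement Under Input Uncertainty

Pearce and Branke (2017) adapt EI to an objective averaged over an input parameter. Their rule uses the standard deviation of the one-step change in the posterior mean. Wang et al. (2020a, 2020b) develop related algorithms, and Xia et al. (2025) add regime weights and reuse simulations across stages. The convergence analysis in the last paper requires unbounded effort within a stage. We know of no earlier error rate or limiting allocation for this rule.

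### 2.2 Sampling Rates of Expected Improvement

The closest precedent is Ryzhov (2016). For independent alternatives, he shows that classical EI gives inferior alternatives order $\log n$ of the first $n$ samples, and he finds their limiting ratios. Qin et al. (2017) discuss the resulting polynomial convergence. We follow Ryzhov in comparing a Gaussian tail with the EI of the leader.

In continuous spaces, Wang et al. (2025) prove polynomial regret bounds for classical noisy EI, and our Lemma 4.1(iii) adapts one of their steps. Wang et al. (2026) use a simple-regret bound to choose the incumbent, the replication level and the final recommendation. These works concern a fixed objective. Our results show that polynomial error rates do not carry over to the regime-aware rule. We also use martingale ideas from Bect et al. (2019) and a change of measure in the manner of Lai and Robbins (1985).

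### 2.3 Pari-Mutuel Markets

Eisenberg and Gale (1959) show that bettors with different beliefs determine unique equilibrium odds. Brown and Lin (2003) prove that sequential betting converges to these odds, and Manski (2006) bounds the two-outcome equilibrium in terms of the mean belief. What we add is that a GP acquisition rule produces this market. The forecasts here are dependent and the betting rule holds only approximately, so we also give a direct convergence proof.

## 3 Problem Formulation

### 3.1 The Input Model

The hidden regime $S_t$ is a stationary Markov chain on $\{1,\dots,R\}$ whose transition probabilities are all at least $a>0$. The regimes emit data $\xi_t$ from distinct distributions, with parameters $\lambda_1^c<\dots<\lambda_R^c$ in a compact interval $\Lambda$. The *forecast* $w_t$ has entries

$$w_{t,l}=\mathbb P(S_{t+1}=l\mid \xi_t,\xi_{t-1},\dots)\ge a .$$

The sequence $(w_t)$ is stationary and ergodic. We write $\nu$ for the law of $w_t$ and $W$ for the support of $\nu$.

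At stage $t$, the algorithm takes $N_{MC}$ posterior draws of the model parameters. Draw $i$ gives values $\lambda_1^{(t,i)}\le\dots\le\lambda_R^{(t,i)}$ in $\Lambda$ and a forecast $w^{(t,i)}$. The objective of the stage is

$$G_t(x)=\int z(x,\lambda)\,\rho_t(d\lambda),\qquad \rho_t=\frac1{N_{MC}}\sum_{i,l}w_l^{(t,i)}\delta_{\lambda_l^{(t,i)}} .$$

The data, the draws and a nonempty initial design together form the *input path*.

### 3.2 The Algorithm

**Assumption 3.1.**

(i) The set $\mathcal X\subset\mathbb R^d$ is compact. The function $z$ is drawn from a centered GP with a known Gaussian kernel $K$, scaled to have unit variance.

(ii) An evaluation at $p=(x,\lambda)$ returns $z(p)$ plus $\mathcal N(0,\tau^2)$ noise, where $\tau^2>0$ is the variance of an average of $m$ replications. The noises, $z$ and the input path are independent.

(iii) Each stage has $u$ evaluations, and $u$, $m$ and $N_{MC}$ are fixed.

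Parts (i) and (ii) say that the model used by RSOBSO is correct. Part (iii) describes how the algorithm is run in practice.

Let $p_i=(x_i,\lambda_i)$ be the $i$th evaluated point. Let $\mathcal F_n$ be generated by the input path and the first $n$ evaluations. Given $\mathcal F_n$, the function $z$ is a GP with mean $m_n$ and covariance $k_n$. *Step* $n$ is the choice of $p_{n+1}$. If it belongs to stage $t=t(n)$, let $\mu_n(x)$ and $v_n(x)$ be the posterior mean and variance of $G_t(x)$. Define

$$s_n(x,\lambda)=\frac{|\mathrm{Cov}_n(G_t(x),z(x,\lambda))|}{\sqrt{\mathrm{Var}_n\,z(x,\lambda)+\tau^2}},$$

$$\mathrm{EI}_n(x,\lambda)=\mathbb E_\zeta\Big(\min_{i\le n}\mu_n(x_i)-\mu_n(x)+s_n(x,\lambda)\zeta\Big)^+,$$

where $\zeta$ is standard normal. RSOBSO maximizes $\mathrm{EI}_n$ over $\mathcal X\times\Lambda_t$, breaking ties measurably. We allow two search sets: $\Lambda_t=\Lambda$, as in Xia et al. (2025), or the set of drawn values $\Lambda_t=\{\lambda_l^{(t,i)}\}$.

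At the end of stage $t$, the algorithm returns a minimizer $\hat x_t$ of the posterior mean of $G_t$. We put

$$\mathrm{Gap}_t=G_t(\hat x_t)-\min G_t,\qquad \Delta_n(x)=\mu_n(x)-\min\mu_n,\qquad s_n(x)=\max_{\lambda\in\Lambda_t}s_n(x,\lambda).$$

EI is strictly increasing in $s_n(x,\lambda)$. Hence $\lambda_{n+1}$ attains the maximum that defines $s_n(x_{n+1})$.

## 4 Convergence with a Fixed Budget per Stage

The results of this section hold under Assumption 3.1, for either search set and for every fixed input path. The letters $c$ and $C$ denote positive constants that may change from line to line. The proofs are in Appendix A.

### 4.1 Consistency

**Lemma 4.1 (Basic inequalities).**

(i) $c/n\le v_n(x)\le Cs_n(x)$ for all $x$.

(ii) $s_n(x_{n+1})\le Ck_n(p_{n+1},p_{n+1})$. Moreover, for every finite set $I$ of steps,
$$\sum_{n\in I}s_n(x_{n+1})\le C\log^{d+2}(2+|I|).$$

(iii) $\Delta_n(x_{n+1})\le4\sqrt{\log n}\;s_n(x_{n+1})$ for all large $n$.

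Let $\|\cdot\|_{\mathcal X}$ denote the supremum norm plus the Lipschitz constant on $\mathcal X$.

**Theorem 4.2 (Consistency).** *Almost surely, $\max_xv_n(x)\to0$ and*

$$\Big\|\int(z-m_n)(\cdot,\lambda)\,\rho_t(d\lambda)\Big\|_{\mathcal X}\to0\qquad\text{as }n,t\to\infty .$$

*In particular, $\mathrm{Gap}_t\to0$ almost surely.*

One evaluation, one replication and one draw per stage are thus enough. If the draws are consistent, then $G_t-g_t\to0$ uniformly, and the gap in the true problem (1) also vanishes.

### 4.2 The Frequency of Wrong Decisions

Call $x^0\in\mathcal X$ a *corner* if some vector $e$ satisfies $\langle e,x-x^0\rangle\ge|x-x^0|$ for all $x\in\mathcal X$. Every vertex of a polytope is a corner, and every finite set has one. We write $\mathbb P_z$ for probability given $z$.

**Theorem 4.3 (Frequency of wrong decisions).**

*(i) For all $\varepsilon>0$ and $T\ge3$,*

$$\frac1T\sum_{t\le T}\mathbb P(\mathrm{Gap}_t>\varepsilon)\le CT^{-1/(2d+2)}+C(\log T)^{d/2}e^{-c\varepsilon\sqrt{\log T}} .$$

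*Also, $T^{-1}\sum_{t\le T}\mathbb E\,\mathrm{Gap}_t=O(\log\log T/\sqrt{\log T})$.*

*(ii) Let $x^0$ be a corner. For almost every $z$ there is $C_z<\infty$ such that, for all large $T$,*

$$\mathbb P_z\big(\hat x_t=x^0\text{ for all }T/2\le t\le T\big)\ge\exp\big\{-C_z\sqrt{\log T}\,(\log\log T)^{d+2}\big\}.$$

*(iii) If $\mathcal X$ has a corner and at least two points, then for every $\varepsilon>0$,*

$$\sum_{t\le T}\mathbb P(\mathrm{Gap}_t>\varepsilon)=T\exp\{-(\log T)^{1/2+o(1)}\}.$$

Part (ii) holds on almost every instance, however poor the decision $x^0$ is. By (iii), the expected cumulative gap is $T^{1-o(1)}$. The cause is the acquisition rule, as a standard variance-reduction step shows (compare Vakili et al. 2021).

**Proposition 4.4 (A repair).** *Suppose that the first evaluation of each stage maximizes $s_n(x,\lambda)$ instead of EI. Then $\sum_{t=1}^\infty\mathbb P(\mathrm{Gap}_t>\varepsilon)\le C\varepsilon^{-d-4}$.*

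## 5 Long-Run Allocation of the Budget

We now let the input path be random and add the following assumption throughout this section. The proofs are in Appendix B.

**Assumption 5.1.** The set $\mathcal X$ is finite with at least two points, and $\Lambda_t$ is the set of drawn values. For all $i$ and $l$:

(i) almost surely, $\lambda_l^{(t,i)}-\lambda_l^c=O(t^{-1/3})$ and $w^{(t,i)}-w_t\to0$;

(ii) $\sqrt t\,(\lambda_l^{(t,i)}-\lambda_l^c)$ converges in distribution to a nondegenerate normal law.

Conditions (i) and (ii) involve only the input model, and they describe a regular parametric posterior. The first asks for less than the usual $t^{-1/2}$ accuracy, together with stability of the filter. The second is the conclusion of a Bernstein–von Mises theorem such as that of De Gunst and Shcherbakova (2008).

An evaluation $(x,\lambda)$ has *label* $(x,l)$ if $\lambda_l^c$ is the true parameter nearest to $\lambda$. Let $N_{x,l}(n)$ count this label among the first $n$ evaluations. Put

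$$z_x=(z(x,\lambda_l^c))_{l\le R},\qquad D_x(w)=w\cdot z_x-\min_{x'}w\cdot z_{x'},\qquad W_x=\{w\in W:D_x(w)=0\}.$$

We call $x$ *active* if $\nu(W_x)>0$ and *dominated* if $W_x$ is empty. For almost every $z$, each decision is one or the other. Results 5.2–5.6 hold under $\mathbb P_z$ for almost every $z$.

**Lemma 5.2 (Betting rule).** *Uniformly over $\lambda\in\Lambda_t$ for which $(x,\lambda)$ has label $(x,l)$,*

$$s_n(x,\lambda)=\frac{\tau\,w_{t,l}}{N_{x,l}(n)}+o(1)\max_k\frac{w_{t,k}}{N_{x,k}(n)},\qquad t=t(n).$$

*The $o(1)$ term tends to zero almost surely if $x$ is dominated, and in probability if $x$ is active.*

The active case is delicate. The draws miss $\lambda_l^c$ by order $t^{-1/2}$, which is also the order of the simulation error. The proof shows that this scatter lets the GP learn the slope of $z$ in $\lambda$, so that its effect on the posterior covariance becomes negligible.

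### 5.1 Active Decisions

**Definition 5.3 (Pari-mutuel shares).** For active $x$, let $\nu_x$ be $\nu$ conditioned on $W_x$. Let $q^x$ be the positive probability vector that minimizes

$$F_x(q)=\int\log\max_l\frac{w_l}{q_l}\;\nu_x(dw).$$

The minimizer exists and is unique. It satisfies

$$q_l^x=\int\beta_l(w)\,\nu_x(dw),\tag{2}$$

where $\beta(w)$ is a probability vector supported on $\arg\max_lw_l/q_l^x$. This is the Eisenberg–Gale equilibrium: each forecast backs the regime with the best expected payout, and the stakes reproduce the odds.

**Theorem 5.4 (Pari-mutuel law).** *If $x$ is active, then $N_{x,l}(n)/n\to\nu(W_x)\,q_l^x$ in probability.*

To assess these shares, let $V_x(q)=\int\sum_l(w_l^2/q_l)\,\nu_x(dw)$. Up to a common factor, this is the variance of the estimated cost of $x$ under shares $q$, averaged over the forecasts for which $x$ is optimal.

**Corollary 5.5 (Two regimes, and the price of myopia).**

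*(i) If $R=2$, then $q_1^x$ is the unique $q$ with $\nu_x(w_1>q)\le q\le\nu_x(w_1\ge q)$.*

*(ii) For every $R$, $V_x(q^x)\le R\min_qV_x(q)$. The factor $R$ cannot be lowered.*

With two regimes, the share is thus the largest $q$ such that a fraction $q$ of the relevant forecasts give the regime probability at least $q$. In general this differs from the mean forecast.

### 5.2 Dominated Decisions

**Theorem 5.6 (Square-root logarithmic law).** *If $x$ is dominated, then almost surely*

$$\frac{N_{x,l}(n)}{\sqrt{2\log n}}\to\tau\max_{w\in W}\frac{w_l}{D_x(w)} .$$

The limit depends on which forecasts are possible, but not on how often they occur. Since $\log n\sim\log t$, a larger budget $u$ buys no additional exploration to first order. The theorem also makes Theorem 4.3 sharp in $\varepsilon$.

**Corollary 5.7 (Sharp error rate).** *There are constants $c,C>0$ such that, for every $\varepsilon>0$ and all sufficiently large $T$,*

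$$e^{-C\varepsilon\sqrt{\log T}}\le\frac1T\sum_{t\le T}\mathbb P(\mathrm{Gap}_t>\varepsilon)\le e^{-c\varepsilon\sqrt{\log T}} .$$

## 6 Summary

Reusing simulations makes RSOBSO consistent on a fixed budget per stage. On a finite decision set, its effort settles at a pari-mutuel equilibrium of the forecasts, and rejected decisions are revisited only of order $\sqrt{\log T}$ times. Its error frequency decays more slowly than any power of $T$, on boxes as well as finite sets, and one exploratory evaluation per stage removes this defect.

Two questions remain open. We have not proved the allocation laws for continuous $\mathcal X$ or for a search over all of $\Lambda$. Our bounds also leave open the exact order of the mean gap.

## Appendix A. Proofs for Section 4

Let $\|\cdot\|$ be the $C^1$ norm on a closed box containing $\mathcal X\times\Lambda$. Let $H$ be the reproducing kernel Hilbert space of $K$. It contains $K(\cdot,0)$ times any polynomial. We use the following standard facts; see Bogachev (1998) for the theorems of Fernique and Cameron–Martin.

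- **(G1)** If $\ell$ is a linear combination of values, integrals and derivatives, then
$$\mathrm{Var}_n(\ell z)=\sup_{0\ne f\in H}\frac{(\ell f)^2}{Q_n(f)},\qquad Q_n(f)=\|f\|_H^2+\tau^{-2}\sum_{i\le n}f(p_i)^2 .$$
- **(G2)** For any $N$ points evaluated in turn, the posterior variances just before evaluation sum to at most $C\log^{d+2}(2+N)$ (Srinivas et al. 2012, Lemmas 5.3–5.4 and Theorem 5).
- **(G3)** $\mathbb Ee^{c\|z\|^2}<\infty$ (Fernique). Hence the martingale $m_n$ converges almost surely in $C^1$ to a limit $m_\infty$, and $M=\sup_n\|m_n\|$ is integrable.
- **(G4)** For $f\in H$, the laws of $z$ and $z+f$ have the same null sets (Cameron–Martin).

Put $\psi(y)=\mathbb E(\zeta-y)^+$. Then $\psi(y)\le e^{-y^2/2}$ for $y\ge0$, and $\log\psi(y)\sim-y^2/2$ as $y\to\infty$. With $b_n=\min_{i\le n}\Delta_n(x_i)\ge0$, we have

$$\mathrm{EI}_n(x):=\max_\lambda\mathrm{EI}_n(x,\lambda)=\mathbb E_\zeta\big(b_n-\Delta_n(x)+s_n(x)\zeta\big)^+\ge s_n(x)\,\psi\!\Big(\frac{\Delta_n(x)}{s_n(x)}\Big).\tag{3}$$

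**Proof of Lemma 4.1.** (i) The lower bound is (G1) with $f=K(\cdot,0)$, which lies between $c$ and $1$ on $\mathcal X\times\Lambda$. Since $\rho_t$ is carried by $\Lambda_t$,
$$v_n(x)=\int\mathrm{Cov}_n(G_t(x),z(x,\lambda))\,\rho_t(d\lambda)\le\sqrt{1+\tau^2}\,s_n(x).$$

(ii) Write $s=s_n(x_{n+1})$ and $k=k_n(p_{n+1},p_{n+1})$. Cauchy–Schwarz and (i) give $s^2\le v_n(x_{n+1})k/(k+\tau^2)\le Csk$. So $s\le Ck$, and also $s\le1$. Discarding evaluations only increases posterior variances. We may therefore apply (G2) to the evaluations chosen at the steps in $I$ alone.

(iii) By (3) and (i), a minimizer of $\mu_n$ has EI at least $\max(b_n,c/n)$. Suppose that $\Delta=\Delta_n(x_{n+1})>4s\sqrt{\log n}$. Then
$$\mathrm{EI}_n(x_{n+1})\le(b_n-\Delta/2)^++s\,\psi\big(\Delta/(2s)\big)\le(b_n-\Delta/2)^++sn^{-2}.$$
For large $n$, the right side is below $b_n$ if $b_n\ge\Delta/2$, and below $c/n$ otherwise. This contradicts the choice of $x_{n+1}$. ∎

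**Proof of Theorem 4.2.** Let $r_n=\min_{i\le n}|x_{n+1}-x_i|$. Since $\mu_n$ is $M$-Lipschitz,

$$\max_x\mathrm{EI}_n(x)\le Mr_n+s_n(x_{n+1}).\tag{4}$$

Compactness gives $r_n\to0$, and Lemma 4.1(ii) gives $s_n(x_{n+1})\to0$. As $\Delta_n\le2M$, inequality (3) forces $\max_xs_n(x)\to0$. Hence $\max_xv_n(x)\to0$.

Let $\rho$ be a weak limit point of $(\rho_t)$. Along a subsequence, the prior variance of $\int z(x,\cdot)\,d(\rho-\rho_t)$ tends to zero. Therefore $\mathrm{Var}_n\int z(x,\cdot)\,d\rho\to0$ almost surely. Taking expectations shows that $\int(z-m_\infty)(x,\cdot)\,d\rho=0$ almost surely. By separability and continuity, this holds simultaneously for all $x\in\mathcal X$ and all limit points $\rho$.

The map $\rho\mapsto\int(z-m_\infty)(\cdot,\lambda)\,\rho(d\lambda)$ is continuous from the weak topology into $C^1$, and the probability measures on $\Lambda$ form a compact set. This proves the claim with $m_\infty$ in place of $m_n$, and (G3) completes the proof. ∎

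**Proof of Theorem 4.3(i).** Put $L=\sqrt{\log T}$ and $\alpha=1/(2d+2)$. By enlarging $C$, we may assume that $T$ is large and $\varepsilon\ge1/L$.

*Step 1: EI is small at most stages.* At most $Cr^{-d}$ steps have $r_n>r$. Take $r=T^{-2\alpha}$. By (4) and Lemma 4.1(ii), the expected sum of $\max_x\mathrm{EI}_n(x)$ over the first $T$ stages is at most $CT^{1-2\alpha}$. Call a stage *calm* if this maximum is at most $T^{-\alpha}$ at its first step. The expected number of other stages is at most $CT^{1-\alpha}$.

*Step 2: A variance bound.* Let $n$ be the first step of a calm stage $t$. By (3), each $x$ satisfies either $s_n(x)\le T^{-\alpha/2}$ or $\psi(\Delta_n(x)/s_n(x))\le T^{-\alpha/2}$. In the second case, $\Delta_n(x)/s_n(x)\ge cL$. In both cases,

$$v_n(x)\le C(\Delta_n(x)+\varepsilon)/L.\tag{5}$$

*Step 3: The gap.* Let $\mu'$ be the posterior mean of $G_t$ at the end of the stage. Define

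$$U=\sup_x\frac{|G_t(x)-\mu_n(x)|}{\Delta_n(x)+\varepsilon},\qquad U'=\sup_x\frac{|\mu'(x)-\mu_n(x)|}{\Delta_n(x)+\varepsilon}\le\mathbb E[U\mid\mathcal F_{n+u}].$$

Cover $\mathcal X$ by $CL^d$ compact subsets of diameter at most $1/L$, and choose a minimizer of $\Delta_n$ in each. Then $U$ is at most the largest ratio at the chosen points, plus $\|z-m_n\|/(\varepsilon L)$. By (5), each such ratio is the absolute value of a conditionally centered normal variable with variance at most $C/(\varepsilon L)$. Together with (G3) and $\varepsilon L\ge1$, this gives

$$\mathbb E\big[1_{\rm calm}\,e^{c\varepsilon LU^2}\big]\le CL^d .$$

By Jensen's inequality, the same bound holds for $U'$.

Suppose that $U,U'\le1/8$. Comparing $\mu'$ at $\hat x_t$ and at a minimizer of $\mu_n$ gives $\Delta_n(\hat x_t)\le2\varepsilon/7$. Thus $G_t(\hat x_t)\le\min\mu_n+\varepsilon/2$, while $\min G_t\ge\min\mu_n-\varepsilon/8$. So $\mathrm{Gap}_t<\varepsilon$ on this event, and

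$$\mathbb P(\text{calm},\ \mathrm{Gap}_t>\varepsilon)\le CL^de^{-c\varepsilon L}.$$

With Step 1, this proves the first claim. Integrating over $\varepsilon$ bounds the contribution of calm stages to the average mean gap by $C(\log L)/L$. Since $\mathrm{Gap}_t\le2\|z\|$, the other stages contribute $O(T^{-\alpha/2})$ by Cauchy–Schwarz. ∎

**Lemma A.1 (Change of measure).** *Let $E\in\mathcal F_n$ be an event on which $\sum_{i\le n}f(p_i)^2\le J$. Then $\mathbb P_z(E)\ge\mathbb P_{z+f}(E)^2e^{-J/\tau^2}$.*

*Proof.* On $\mathcal F_n$, the likelihood ratios of $\mathbb P_z$ and $\mathbb P_{z+2f}$ with respect to $\mathbb P_{z+f}$ have product $\exp\{-\sum_{i\le n}f(p_i)^2/\tau^2\}$. Integrate the square root of this product over $E$ and apply Cauchy–Schwarz. ∎

**Proof of Theorem 4.3(ii) and (iii).** Let $f(x,\lambda)=\langle e,x-x^0\rangle K((x,\lambda),0)$. Then $f\in H$ and $c|x-x^0|\le f\le C|x-x^0|$. By (G4), for almost every $z$, Theorem 4.2 holds under $\mathbb P_{z+jf}$ for every integer $j$. Choose $j$ so large that $z'=z+jf$ satisfies

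$$z'(x,\lambda)-z'(x^0,\lambda)\ge2|x-x^0|\qquad\text{on }\mathcal X\times\Lambda.$$

Under $\mathbb P_{z'}$, convergence in Lipschitz norm shows that eventually $\hat x_t=x^0$ and $\Delta_n(x)\ge|x-x^0|$ for all $x$.

Discard finitely many initial steps, and sort the remaining distances $|x_i-x^0|$ from the first $T$ stages in decreasing order. By Lemma 4.1(ii) and (iii), the $k$th is at most $CL\log^{d+2}(2+k)/k$. The distances are also bounded. Splitting the sum at $k=L(\log L)^{d+2}$ gives

$$\sum_if(p_i)^2\le CL(\log L)^{d+2}$$

for all large $T$, almost surely under $\mathbb P_{z'}$. Let $E$ be the event that this bound holds and that $\hat x_t=x^0$ for $T/2\le t\le T$. Then $\mathbb P_{z'}(E)\to1$, and Lemma A.1 applied to $jf$ proves (ii).

For (iii), fix $x^1\ne x^0$ and consider the set of $z$ with $\min_\lambda[z(x^0,\lambda)-z(x^1,\lambda)]>\varepsilon$. Every $z$ enters this set after a large multiple of $f$ is subtracted, so the set has positive probability by (G4). On it, $\hat x_t=x^0$ implies $\mathrm{Gap}_t>\varepsilon$. Integrate (ii) over a subset of positive probability on which $C_z$ and the threshold for $T$ are bounded. This gives the lower bound, and (i) gives the upper bound. ∎

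**Proof of Proposition 4.4.** Parts (i) and (ii) of Lemma 4.1 remain valid. Let $\bar v_t=\max_xv_n(x)$ at the first step $n$ of stage $t$. Now $\bar v_t\le Cs_n(x_{n+1})$, so the $k$th largest $\bar v_t$ is at most $C\log^{d+2}(2+k)/k$. Hence $\sum_t\bar v_t^2\le C$.

Given $\mathcal F_n$, adding an independent centered GP with covariance $K-k_n$ to $z-m_n$ recovers the prior. Jensen's inequality then gives $\mathbb E[\|z-m_n\|^{d+4}\mid\mathcal F_n]\le C$. A net of mesh $r=\bar v_t^{1/2}$ yields

$$\mathbb E\big[\sup\nolimits_x|G_t-\mu_n|^{d+4}\mid\mathcal F_n\big]\le C\big(r^{-d}\bar v_t^{(d+4)/2}+r^{d+4}\big)\le C\bar v_t^2 .$$

We have $\mathrm{Gap}_t\le2\sup_x|G_t-\mu'|$ and $\mu'-\mu_n=\mathbb E[G_t-\mu_n\mid\mathcal F_{n+u}]$. It follows that $\sum_t\mathbb E\,\mathrm{Gap}_t^{d+4}\le C$. Markov's inequality finishes the proof. ∎

## Appendix B. Proofs for Section 5

### B.1 Preliminaries

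The vectors $z_x$ have a joint density. By Fubini's theorem, for almost every $z$ the optimal decision is unique for $\nu$-almost every $w$. The quantity

$$\min_{w\in W}\max_{x'\ne x}\,w\cdot(z_x-z_{x'})$$

increases by $y$ when $y$ is added to every entry of $z_x$, so it is almost surely nonzero. If it is positive, then $x$ is dominated. If it is negative, then $x$ is optimal on a nonempty relatively open subset of $W$, and so it is active. From now on we fix $z$ outside the exceptional null sets.

Write $\omega_n=w_{t(n)}$. Theorem 4.2 and Assumption 5.1(i) give

$$\max_x|\Delta_n(x)-D_x(\omega_n)|\to0\quad\text{a.s.}\tag{6}$$

By Lemma 4.1, $\sum_{j<n}\Delta_j(x_{j+1})=o(n)$. Every limit point of the empirical law of $(\omega_j,x_{j+1})$ is therefore carried by $\{(w,x):D_x(w)=0\}$. By ergodicity, its first marginal is $\nu$. Hence

$$\frac1n\sum_{j<n}1\{x_{j+1}=x\}\,\delta_{\omega_j}\Rightarrow\nu|_{W_x}\quad\text{a.s.}\tag{7}$$

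Fix $x$ and abbreviate $N_l=N_{x,l}(n)$. Let $e_i$ be the distance from $\lambda_i$ to the nearest true parameter. Assumption 5.1(i) gives $\sum_ie_i^4<\infty$.

By polynomial interpolation, choose $f_l\in H$ that vanishes at all other decisions and satisfies $f_l(x,\lambda)=1_{\{k=l\}}+O((\lambda-\lambda_k^c)^2)$ for each $k$. The sequence $f_l(p_i)$ differs from the indicator of label $(x,l)$ by a square-summable sequence. So there is an almost surely finite $C'$ such that, for all $n$ and all $\gamma\in\mathbb R^R$,

$$Q_n\Big(\sum_l\gamma_lf_l\Big)^{1/2}\le\frac1\tau\Big(\sum_lN_l\gamma_l^2\Big)^{1/2}+C'|\gamma|.\tag{8}$$

For large $t$ we have $\int f_l(x,\cdot)\,d\rho_t\ge a/2$, so (G1) gives

$$v_n(x)\ge\frac{a^2}{4Q_n(f_l)} .\tag{9}$$

Since $v_n(x)\to0$, every $N_l$ tends to infinity. In particular, every decision is evaluated, and $b_n=0$ for large $n$.

### B.2 Proof of Lemma 5.2

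Put $\theta_l=z(x,\lambda_l^c)$, and let $\mathrm{sd}_n$ denote posterior standard deviation. We reduce the lemma to the following property.

**(P)** For each $l$, we have $\mathrm{sd}_n(z(x,\lambda)-\theta_l)=o(N_l^{-1/2})$ uniformly over two sets of points with label $(x,l)$: the current draws, and a set $I_l$ of $(1-o(1))N_l$ past evaluations.

*Step 1: (P) implies the lemma.* Let $\bar z_l$ be the average of $z(p_i)$ over $I_l$. By (G1) and Cauchy–Schwarz,

$$\mathrm{Var}_n\Big(\sum_l\alpha_l\bar z_l\Big)\le\tau^2\sum_l\frac{\alpha_l^2}{|I_l|}.$$

Property (P) lets us replace $\bar z_l$ by $\theta_l$ and $|I_l|$ by $N_l$, at the cost of a factor $1+o(1)$. For a matching lower bound, use (G1) and (8) with $\gamma_l=\alpha_l/N_l$. Thus, uniformly in $\alpha\in\mathbb R^R$,

$$\mathrm{Var}_n\Big(\sum_l\alpha_l\theta_l\Big)=(1+o(1))\,\tau^2\sum_l\frac{\alpha_l^2}{N_l}.$$

Polarization gives $\mathrm{Cov}_n(\theta_k,\theta_l)=(\tau^21_{\{k=l\}}+o(1))/\sqrt{N_kN_l}$. By (P), the same formula holds at the current draws. Averaging over $\rho_t$, we obtain

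$$\mathrm{Cov}_n(G_t(x),z(x,\lambda))=\frac{\tau^2w_{t,l}}{N_l}+o\Big(\frac1{\min_kN_k}\Big).$$

The denominator of $s_n(x,\lambda)$ tends to $\tau$, and every $w_{t,k}$ is at least $a$. The lemma follows. The same argument applies when all $o(1)$ terms are in probability.

*Step 2: Dominated decisions.* Here (6) gives $\Delta_n(x)\ge c$ for large $n$. By Lemma 4.1, the total $N=\sum_lN_l$ satisfies $N\le C\sqrt{\log n}\log^{d+2}(2+N)$ for large $n$. Hence $N\le\log n$ eventually.

For large $j$, the $j$th evaluation with label $(x,l)$ therefore has index $i\ge\exp(j)$, and so $e_i=O(\exp(-j/3))$. The current draws are within $O(n^{-1/3})$ of the true parameters. Since $\mathrm{sd}_n(z(x,\lambda)-\theta_l)\le C|\lambda-\lambda_l^c|$, property (P) holds almost surely after we discard the first $\lceil\sqrt{N_l}\rceil$ evaluations with label $(x,l)$.

*Step 3: For active $x$, the ratio $n/N_l$ is bounded in probability.* Let $\chi_n(B)$ be the fraction of $i\le n$ with $\sqrt n\,e_i\notin[1/B,B]$. Outside the initial design, each $\lambda_i$ is one of the $RN_{MC}$ values drawn in its stage. Assumption 5.1(ii) and a union bound therefore give

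$$\lim_{B\to\infty}\limsup_n\mathbb E\,\chi_n(B)=0.\tag{10}$$

Fix $\delta>0$. By (7) and (10), there is $B$ such that the following holds with probability at least $1-\delta$ for large $n$: at least $\nu(W_x)n/2$ of the first $n$ evaluations are at $x$ and have $e_i\le B/\sqrt n$. At least $J=\nu(W_x)n/(2R)$ of these share a label. Let $p_{j+1}$ be the last of them. Comparing $z(p_{j+1})$ with the average over the earlier ones gives

$$\mathrm{sd}_j\,z(p_{j+1})\le\frac{\tau}{\sqrt{J-1}}+\frac{CB}{\sqrt n} .$$

By Lemma 4.1(i) and (ii), $v_j(x)\le C_B/n$. Now (9) at step $j$, the inequality $Q_j\le Q_n$ and (8) give $N_l(n)\ge c_Bn$ for every $l$, except on an event of vanishing probability.

*Step 4: The slopes are learned.* We first show that $\sum e_i^2$, taken over label $(x,l)$, diverges almost surely. Given $\delta$, use Step 3 and (10) to choose $\eta$ and then $B$ so that $N_l\ge3\eta n$ and $\chi_n(B)\le\eta$ with probability at least $1-\delta$ for large $n$. On this event, the terms with $i>\eta n$ sum to at least $\eta/B^2$. The tails of a convergent series vanish, so the series converges with probability at most $\delta$. Since $\delta$ is arbitrary, it diverges almost surely.

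Let $\sigma_n=\mathrm{sd}_n\,\partial_\lambda z(x,\lambda_l^c)$, which is nonincreasing in $n$. Suppose that it does not tend to zero. By (G1), there are $h_n\in H$ with $Q_n(h_n)\le1$ and $\partial_\lambda h_n(x,\lambda_l^c)\ge c$. A weak limit point $h$ of this sequence satisfies

$$\sum_ih(p_i)^2\le\tau^2,\qquad\partial_\lambda h(x,\lambda_l^c)\ge c.$$

The points with label $(x,l)$ converge to $(x,\lambda_l^c)$, so $h(x,\lambda_l^c)=0$. Then $|h(p_i)|\ge ce_i/2$ for all but finitely many of them. This contradicts the divergence just proved. Hence $\sigma_n\to0$ almost surely.

*Step 5: (P) for active $x$.* Taylor's theorem gives

$$\mathrm{sd}_n(z(x,\lambda)-\theta_l)\le\sigma_n|\lambda-\lambda_l^c|+C|\lambda-\lambda_l^c|^2 .$$

Choose deterministic $B_n\to\infty$ so slowly that $B_n\le n^{1/8}$ and $B_n\sigma_n\to0$ in probability. The bound is then $o_p(n^{-1/2})$ for $|\lambda-\lambda_l^c|\le B_n/\sqrt n$. With probability tending to one, this range contains all current draws with label $(x,l)$. By (10) and Step 3, it contains all but $o_p(N_l)$ past evaluations with that label. Thus (P) holds in probability. ∎

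### B.3 Proofs of Theorem 5.4 and Corollary 5.5

**The equilibrium.** Since $w_l\ge a$, the function $F_x$ tends to infinity at the boundary of the simplex, so it has a minimizer. It is convex in $\log q$ and satisfies $F_x(cq)=F_x(q)-\log c$. The coordinatewise geometric mean of two distinct minimizers has total mass below one, so normalizing it would give a smaller value. The minimizer is therefore unique.

Moreover, $\log q^x$ minimizes the convex function $y\mapsto F_x(e^y)+\log\sum_le^{y_l}$ on $\mathbb R^R$. Taking subgradients under the integral gives (2).

**Proof of Theorem 5.4.** Write $q=q^x$, $N=\sum_lN_l$, $\hat q_l=N_l/N$ and $\varphi(w,q)=\log\max_l(w_l/q_l)$. Consider

$$\Psi(n)=\sum_lN_l\log\frac{\hat q_l}{q_l}=N\cdot\mathrm{KL}(\hat q\,\|\,q).$$

By (7) and Pinsker's inequality, it suffices to show that $\Psi(n)=o_p(n)$.

Fix $\delta>0$. We have $\Psi(\lfloor\delta n\rfloor)\le\delta n\log(1/\min_lq_l)$. By Step 3 above, there is $\eta>0$ such that, for large $n$, with probability at least $1-\delta$ every $N_l(\lfloor\delta n\rfloor)$ is at least $\eta n$. We work on this event.

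If a step $j$ between $\delta n$ and $n$ selects label $(x,l)$, then $\Psi$ changes by $\log(\hat q_l(j)/q_l)+O(1/(\eta n))$. Also,

$$\log\frac{\hat q_l(j)}{q_l}=\log\frac{\omega_{j,l}}{q_l}-\log\frac{\omega_{j,l}}{\hat q_l(j)}\le\varphi(\omega_j,q)-\varphi(\omega_j,\hat q(j))+\kappa_j,$$

where $\kappa_j=\varphi(\omega_j,\hat q(j))-\log(\omega_{j,l}/\hat q_l(j))$. Set $\kappa_j=0$ when $x$ is not selected. On our event, $0\le\kappa_j\le\log(1/(a\eta))$. By Lemma 5.2, $\kappa_j\to0$ in probability. These terms therefore sum to $o_p(n)$.

Split $[\delta n,n]$ into $J$ equal blocks, and freeze $\hat q$ at the start of each. Within a block, each $\log\hat q_l$ moves by $O(1/(J\eta))$. Freezing thus changes the total by $O(n/(J\eta))$. By (7), the frozen terms in a block sum to

$$\frac{(1-\delta)n}{J}\,\nu(W_x)\big[F_x(q)-F_x(\hat q)\big]+o(n).$$

The remainder is uniform over $\hat q$ with entries at least $\eta$, because the functions $\varphi(\cdot,\hat q)$ are bounded and equicontinuous on $W$. The bracket is nonpositive. Hence $\Psi(n)/n\le C\delta+O(1/(J\eta))+o_p(1)$ on our event. Let $J\to\infty$ and then $\delta\to0$. ∎

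**Proof of Corollary 5.5.** (i) The inequality $w_1/q_1>w_2/q_2$ is equivalent to $w_1>q_1$, so (2) gives the stated bounds. Two solutions $q<q'$ would give $q'\le\nu_x(w_1\ge q')\le\nu_x(w_1>q)\le q$, which is impossible.

(ii) We have

$$\sum_l\frac{w_l^2}{q_l^x}\le\max_l\frac{w_l}{q_l^x}\le\sum_l\frac{\beta_l(w)}{q_l^x}.$$

Integrating and using (2) gives $V_x(q^x)\le R$. By Cauchy–Schwarz,

$$\min_qV_x(q)=\Big[\sum_l\Big(\int w_l^2\,d\nu_x\Big)^{1/2}\Big]^2\ge1.$$

For sharpness, let $x$ be best in every regime, so that $\nu_x=\nu$. Use the transition matrix $(1-y)I+y\mathbf1\pi^{\mathsf T}$, where $\pi$ is a positive probability vector. As $y\to0$, the regime stays constant long enough to be identified from the data. So $\nu$ converges to the law that puts mass $\pi_l$ on the $l$th vertex of the simplex.

Then $F_x(\pi)\to-\sum_l\pi_l\log\pi_l$. Since $\varphi\ge0$, every limit point $q$ of $q^x$ satisfies $-\sum_l\pi_l\log q_l\le-\sum_l\pi_l\log\pi_l$. Gibbs' inequality gives $q=\pi$. The ratio $V_x(q^x)/\min V_x$ thus tends to $R/(\sum_l\sqrt{\pi_l})^2$, which approaches $R$ as $\pi_1\to1$. ∎

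### B.4 Proofs of Theorem 5.6 and Corollary 5.7

**Proof of Theorem 5.6.** Suppose that step $n$ selects label $(x,l)$. Its EI is at least $c/n$. Since $b_n=0$ and $s_n(x)\le1$, this forces

$$\Delta_n(x)/s_n(x)\le(1+o(1))\sqrt{2\log n}.$$

The selected $\lambda$ maximizes $s_n(x,\cdot)$, so Lemma 5.2 gives $s_n(x)=(1+o(1))\tau\omega_{n,l}/N_l$. With (6), we get

$$N_l(n)\le(1+o(1))\,\tau\sqrt{2\log n}\;\frac{\omega_{n,l}}{D_x(\omega_n)} .$$

Applying this at the last such step before any given time proves the upper bound.

For the lower bound, let $O$ be a neighborhood in $W$ of a maximizer of $w_l/D_x(w)$. By ergodicity, $\omega_j\in O$ for at least $cn$ steps $j\in[n/2,n]$. Since $b_j=0$, we have $\max_{x'}\mathrm{EI}_j(x')\le s_j(x_{j+1})$. By Lemma 4.1(ii), one of these steps satisfies $\mathrm{EI}_j(x)\le n^{-1+o(1)}$. At that step, Lemma 5.2 and the upper bound give

$$s_j(x)\ge(1-o(1))\frac{\tau\,\omega_{j,l}}{N_l(n)}\ge\frac1{\log n}.$$

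By (3), $\psi(\Delta_j(x)/s_j(x))\le n^{-1+o(1)}$, so $\Delta_j(x)/s_j(x)\ge(1-o(1))\sqrt{2\log n}$. Therefore

$$N_l(n)\ge(1-o(1))\,\tau\sqrt{2\log n}\,\inf_{w\in O}\frac{w_l}{D_x(w)} .$$

Shrinking $O$ completes the proof. ∎

**Proof of Corollary 5.7.** The upper bound is Theorem 4.3(i). For the lower bound, fix distinct decisions $x$ and $x'$. With positive probability, every entry of $z_{x'}-z_x$ lies in $(2\varepsilon,3\varepsilon)$, and every other decision is worse than $x'$ in all regimes. Fix such a $z$, and let $f=4\varepsilon\sum_lf_l$, with the $f_l$ constructed for $x$.

Under $z+f$, the decision $x'$ is strictly best for every forecast, and $D_x\ge\varepsilon$. By (G4), Theorem 4.2 and Theorem 5.6, for almost every such $z$ the following two statements hold with $\mathbb P_{z+f}$-probability tending to one:

- $\hat x_t=x'$ for all $T/2\le t\le T$;
- over the first $T$ stages, $\sum_if(p_i)^2\le C\varepsilon^2\sum_lN_{x,l}\le C\varepsilon\sqrt{\log T}$.

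For the original $z$, we have $G_t(x')-G_t(x)>\varepsilon$ for all large $t$, almost surely. This condition involves only the input path, so we may add it to the event for $T/2\le t\le T$. Apply Lemma A.1 and integrate over $z$ using Fatou's lemma. ∎
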